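# Maxisets for arbitrary linear procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the heteroscedastic white noise model, diagonal linear procedures with suitable monotone weights are known to have the Besov space $B^s_{p,\infty}$ as their maxiset. We remove every structural assumption on the linear procedure and find the exact order of approximation that its rate of convergence forces on its maxiset. For noise levels of order $k^b$, this order is $s$, $s(s+b+1/2)/(s+b+1/p)$ or $0$, according to the values of $p$ and $b$. We also give necessary and sufficient conditions on diagonal weights for the maxiset to equal $B^s_{p,\infty}$, and we characterize the nondecreasing noise sequences for which no sign-invariant maxiset is larger.

*Key words:* Besov spaces, Kolmogorov widths, linear estimators, maxisets, statistical inverse problems

## 1 Introduction

A minimax bound describes a procedure through its worst behaviour on a class chosen in advance. The maxiset approach of Kerkyacharian and Picard (2000, 2002) starts instead from a procedure and a rate, and asks for all the parameters at which this rate is attained. For linear methods, the answer has been tied to Besov spaces since the work of Kerkyacharian and Picard (1993) on density estimation.

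We examine this link in the model
$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad k\ge1, \tag{1}$$
where the $\xi_k$ are independent standard Gaussian variables and the $\sigma_k>0$ are known. Rivoirard (2004) proved that the estimator $(\lambda_kx_k)_k$ has maxiset $B^s_{p,\infty}$ for the $l_p$-risk when its weights are monotone and satisfy the conditions recalled in Theorem 1. Loubes and Rivoirard (2009) reviewed such regularity conditions for inverse problems, and Hohage and Weidling (2017) obtained the maxisets of spectral regularization methods in Hilbert space for general rates. Ermakov (2017) studied exact minimax estimation on these sets and the saturation of Pinsker weights. Bertin and Rivoirard (2009) treated kernel estimators in sup-norm, and Autin, Le Pennec, Loubes and Rivoirard (2010) described the maxisets of model selection rules by approximation spaces.

Each of these results concerns estimators of a prescribed form. This leaves three questions:

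- Does linearity alone force a maxiset into a space of Besov type, and of which order?
- Exactly which weights have maxiset $B^s_{p,\infty}$?
- For which noise sequences can another procedure, linear or not, improve on this space?

Our main result, Theorem 2, answers the first question for arbitrary matrices. Let $\sigma_k\asymp k^b$, $b>-1/p$, and consider the rate $\varepsilon^{s/(s+b+1/p)}$. The maxiset of every linear procedure can be approximated at speed $n^{-s^*}$ by one increasing sequence of spaces of dimension at most $n$, where
$$s^*=\begin{cases} s & \text{if } p=2,\ b\ge0,\ \text{ or } p>2,\ b>\frac12-\frac1p,\\[3pt] s\,\dfrac{s+b+1/2}{s+b+1/p} & \text{if } p<2,\ b\ge 0,\\[6pt] 0&\text{otherwise.}\end{cases} \tag{2}$$
In each case $s^*$ is the best possible exponent. Thus the Besov order $s$ is a consequence of linearity only in the first regime. We deduce that every linear maxiset lies in the Besov space of order $s$ of some basis if and only if $p=2$ and $b\ge0$. Theorem 5 is the counterpart of Theorem 2 for the $L_p$-risk, $p\geq 2$.

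For $p=2$ and $\sigma_k=1$, the relations between linear estimators, truncated series and Kolmogorov widths are classical (see Donoho, Liu and MacGibbon (1990) and Javanmard and Zhang (2012)), and that case of Theorem 2 needs only a singular value decomposition. The general upper bound uses an inequality of Pajor and Tomczak-Jaegermann (1986), and the lower bound uses rigid sign matrices.

Theorem 3 answers the second question for arbitrary weights and rates, and contains Rivoirard's theorem. Theorem 4 answers the third for sign-invariant maxisets: the transition occurs at noise levels of the form $\exp(c\log^2k)$. In particular, the advantage of thresholding that Rivoirard (2004) expected for exponentially growing $\sigma_k$ does not occur.

Section 2 sets up the model and the spaces and recalls the known result. Section 3 contains our theorems and their proofs.

## 2 Model and function spaces

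We fix $1\le p<\infty$ and $s>0$, and consider (1) with $\theta\in l_p$ and $0<\varepsilon\le1$. A norm with positive weights $\mu(k)$ reduces to this case on multiplying $x_k$, $\theta_k$ and $\sigma_k$ by $\mu(k)^{1/p}$. For a procedure $\hat\theta=(\hat\theta_\varepsilon)$ and a positive function $\rho$, put
$$R_\varepsilon(\theta)=\big(\mathbb E\|\hat\theta_\varepsilon-\theta\|_p^p\big)^{1/p},\qquad MS(\hat\theta,\rho)=\Big\{\theta\in l_p:\ \sup_\varepsilon R_\varepsilon(\theta)/\rho(\varepsilon)<\infty\Big\}.$$

A *linear procedure* is given by $\hat\theta_\varepsilon=A_\varepsilon x$, where the $A_\varepsilon$ are deterministic infinite matrices. We only require that the series defining each coordinate converge almost surely for all $\theta\in l_p$. For such a matrix $A=(a_{ki})$, set
$$N(A)=\Big(\sum_k\Big(\sum_i a_{ki}^2\sigma_i^2\Big)^{p/2}\Big)^{1/p}.$$
With $\gamma_p=(\mathbb E|\xi_1|^p)^{1/p}$, the risk of $Ax$ satisfies
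$$\max\{\|\theta-A\theta\|_p,\ \gamma_p\varepsilon N(A)\}\le R_\varepsilon(\theta)\le\|\theta-A\theta\|_p+\gamma_p\varepsilon N(A). \tag{3}$$
Indeed, $Ax-\theta=y+Z$, where $y$ is deterministic, $Z$ is symmetric and $\mathbb E\|Z\|_p^p=(\gamma_p\varepsilon N(A))^p$. The upper bound is the triangle inequality. The lower bound follows by writing $y$ and $Z$ as the half-sum and half-difference of $y+Z$ and $y-Z$.

Since a linear procedure need not respect the coordinates, we use a coordinate-free form of Besov spaces.

**Definition 1** *A flag is a nondecreasing sequence $\mathcal V=(V_n)_{n\ge1}$ of subspaces with $\dim V_n\le n$. For a flag in $l_p$ and $\eta\ge0$, set*
$$B^\eta_{p,\infty}(\mathcal V)=\Big\{\theta\in l_p:\ \sup_n n^\eta\operatorname{dist}(\theta,V_n)<\infty\Big\}.$$
*For a Schauder basis $\mathcal E$ with partial sum operators $\Pi_n$, the space $B^\eta_{p,\infty}(\mathcal E)$ is defined with $\|\theta-\Pi_n\theta\|_p$ in place of the distance. For the canonical basis we write $B^\eta_{p,\infty}$.*

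Let $v_n=(\sum_{k\le n}\sigma_k^p)^{1/p}$. When $v_n\to\infty$, optimal truncation attains on $B^s_{p,\infty}$ the rate
$$\rho_s(\varepsilon)=\min_{n\ge1}\,(n^{-s}+\varepsilon v_n).$$
As $\varepsilon\to0$, this is of order $\varepsilon^{s/(s+b+1/p)}$ if $\sigma_k\asymp k^b$ with $b>-1/p$. It is of order $(\log(1/\varepsilon))^{-s/a}$ if $\sigma_k=\exp(ck^a)$ with $a,c>0$.

We call $(p,b)$ *regular* if $p\le2$ and $b\ge0$, or if $p>2$ and $b>1/2-1/p$. For $\sigma_k\asymp k^b$, this says that $\theta\mapsto(\theta_k/\sigma_k)_k$ is bounded from $l_p$ to $l_2$, that is, that the laws of $x$ for $\theta\in l_p$ are mutually equivalent. Our upper bound needs only the growth condition

- $(H_b)$: there is $c>0$ such that $\sigma_k\ge c\,(k/i)^b\sigma_i$ whenever $k\ge i$.

The result we extend is Theorem 2 of Rivoirard (2004).

**Theorem 1 (Rivoirard)** *For $m>0$, let $\lambda_k(m)\in[0,1]$ be nonincreasing in $k$, with $\lambda_0(m)=1$. Assume that*

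- *$(A_1)$: $\sup_{m}\sup_{k\ge m}\lambda_k(m)<1$,*
- *$(A_2)$: $\sup_{m>1}\sum_{1\le k<m}(\lambda_{k-1}(m)-\lambda_k(m))(1-\lambda_k(m))^{p-1}(k/m)^{-ps}<\infty$.*

*Let $\varepsilon\mapsto m_\varepsilon>0$ be continuous, take a value at most $1$, and tend to infinity as $\varepsilon\to0$. If $\varepsilon m_\varepsilon^s\|(\lambda_k(m_\varepsilon)\sigma_k)_k\|_p$ is bounded, then the maxiset of $(\lambda_k(m_\varepsilon)x_k)_k$ for the rate $m_\varepsilon^{-s}$ is $B^s_{p,\infty}$.*

**Notations:** The canonical basis is $(e_k)$, $P_n$ is the projection on the first $n$ coordinates, and $Q_n=I-P_n$. We put $\beta=b+1/p$ and $\varepsilon_n=n^{-s}/v_n$, so that $\rho_s(\varepsilon_n)\le2n^{-s}$. The relation $a_n=O(a'_n)$ means $\sup_n a_n/a'_n<\infty$. Constants $C$ may change from line to line and never depend on a running index. Constants $C_\theta$ may depend on $\theta$.

## 3 Maxisets and general linear estimates

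**Theorem 2** *Let $s^*$ be given by (2).*

*(i) Assume that $(p,b)$ is regular and that $(H_b)$ holds. For every linear procedure $\hat\theta$, there is a flag $\mathcal V$ such that*
$$MS(\hat\theta,\rho_s)\subset B^{s^*}_{p,\infty}(\mathcal V).$$

*(ii) Assume that $(p,b)$ is regular and $\sigma_k\asymp k^b$. There is a linear procedure $\hat\theta$ such that, for every flag $\mathcal V$, some $\theta\in MS(\hat\theta,\rho_s)$ satisfies*
$$\liminf_{n\to\infty}n^{s^*}\operatorname{dist}(\theta,V_n)>0.$$

*(iii) Assume that $(p,b)$ is not regular and $\sigma_k\asymp k^b$, $b>-1/p$. There is a linear procedure whose maxiset for $\rho_s$ is contained in no space $B^\eta_{p,\infty}(\mathcal V)$ with $\eta>0$.*

The proof uses three lemmas. We call a sequence of matrices $(T_n)$ *admissible* if each $T_n$ defines a linear estimator and $N(T_n)=O(v_n)$.

**Lemma 1** *Assume $v_n\to\infty$. A nonempty set $\Theta\subset l_p$ lies in the maxiset for $\rho_s$ of some linear procedure if and only if there is an admissible $(T_n)$ such that $\|\theta-T_n\theta\|_p=O(n^{-s})$ for each $\theta\in\Theta$.*

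**Proof of Lemma 1:** Given $(T_n)$, take $A_\varepsilon=T_n$, where $n$ attains the minimum defining $\rho_s(\varepsilon)$, and use the upper bound in (3). Given $(A_\varepsilon)$, take $T_n=A_{\varepsilon_n}$, with $T_n=0$ for the finitely many $n$ such that $\varepsilon_n>1$. Since $\rho_s(\varepsilon_n)\le2n^{-s}=2\varepsilon_nv_n$, the lower bound in (3) gives both properties. □

We shall use the following inequality of Pajor and Tomczak-Jaegermann (1986); see also Pisier (1989, Chapter 5). Let $U$ be a bounded operator from $l_2$ to a Banach space $X$ such that $\sum_k\xi_kUe_k$ converges in mean, and put $\ell(U)=\mathbb E\|\sum_k\xi_kUe_k\|$. For every $n\ge1$, there is a subspace $W\subset X$ with $\dim W\le n$ and
$$\operatorname{dist}(Uh,W)\le C_0\,n^{-1/2}\ell(U)\|h\|_2,\qquad h\in l_2, \tag{4}$$
where $C_0$ is an absolute constant. This is usually stated for a finite-dimensional domain and in terms of the Gelfand numbers of $U^*$, which equal the Kolmogorov numbers of $U$. The form (4) follows because $\|UQ_m\|\le\sqrt{\pi/2}\,\ell(UQ_m)\to0$.

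The next lemma combines two linear estimators. The first locates $\theta$ in the Hilbert norm of the noise, up to a finite-dimensional space. The second carries this information back to the norm of the loss.

**Lemma 2** *Let $J_0,J_1:X\to l_2$ and $U,U':l_2\to X$ be bounded operators, with $U'$ as in (4), and put $J=J_0+J_1$. Suppose that $J_1U=F+K$, where $\|K\|\le1/2$ and $\operatorname{rank}J_0+\operatorname{rank}F\le r$. For every $n\ge 1$, there is a subspace $G\subset X$ of dimension at most $r+n$ such that, for all $\theta\in X$,*
$$\operatorname{dist}(\theta,G)\le\|\theta-U'J\theta\|+2C_0\,n^{-1/2}\ell(U')\,\|J_1\|\,\|\theta-UJ\theta\|.$$

**Proof of Lemma 2:** Put $h=J\theta$ and $\delta=\theta-Uh$. Then $h=J_0\theta+J_1(Uh+\delta)$, so
$$(I-K)h=J_0\theta+Fh+J_1\delta.$$
The space $E=(I-K)^{-1}(\operatorname{range}J_0+\operatorname{range}F)$ has dimension at most $r$. Since $\|(I-K)^{-1}\|\le2$, we have $h=h_0+h_1$ with $h_0\in E$ and $\|h_1\|_2\le2\|J_1\|\|\delta\|$. Let $W$ be given by (4) for $U'$, and set $G=U'E+W$. The bound follows from $\theta=(\theta-U'h)+U'h_0+U'h_1$. □

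The third lemma is a known type of rigidity statement, proved by the counting argument of Alon, Frankl and Rödl (1985). For the connection between rigidity and widths, see Malykhin (2024).

**Lemma 3** *For all large $n$, there is an $n\times n$ matrix $S$ with entries $\pm1$ and spectral norm at most $C\sqrt n$ such that $\sum_{k,i}|S_{ki}-M_{ki}|\ge n^2/4$ for every matrix $M$ of rank at most $n/200$.*

**Proof of Lemma 3:** By Warren (1968), $m$ real polynomials of degree at most $2$ in $u\le m$ variables realize at most $(8em/u)^u$ sign vectors in $\{-1,1\}^m$. Let $r=\lfloor n/200\rfloor$, and apply this to the entries of the product of an $n\times r$ and an $r\times n$ matrix. For large $n$, the number of sign patterns is at most $(4en/r)^{2nr}\le e^{n^2/10}$.

Draw $S$ uniformly at random. By Hoeffding's inequality, it differs from a given pattern in at most $n^2/4$ places with probability at most $e^{-n^2/8}$. So, with probability tending to $1$, it differs from every pattern in more than $n^2/4$ places. Each such place contributes at least $1$ to the sum. This proves the inequality for products $M$ with no zero entry, and these are dense among the matrices of rank at most $r$. The bound on the spectral norm also holds with probability tending to $1$ (Vershynin (2018), Theorem 4.4.5). □

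**Proof of Theorem 2:** *(i)* We may assume that the maxiset is nonempty. Let $(T_n)$ be given by Lemma 1. Put $q=\min(p,2)$ and $Jy=(y_k/\sigma_k)_k$. Then
$$\|Q_mJy\|_2\le\|Q_mJy\|_q\le C\,m^{1/q-1/p}\sigma_m^{-1}\|y\|_p. \tag{5}$$
For $p\le2$, this follows from $\sigma_k\ge c\sigma_m$ for $k>m$. For $p>2$, use Hölder's inequality with $1/t=1/2-1/p$: since $bt>1$, condition $(H_b)$ gives $\sum_{k>m}\sigma_k^{-t}\le Cm\sigma_m^{-t}$.

Let $U_n$ be obtained by multiplying the $i$th column of $T_n$ by $\sigma_i$, for each $i$. Then $T_n=U_nJ$, and the Euclidean lengths of the rows of $U_n$ form a sequence of $l_p$-norm $N(T_n)$. Hence $U_n:l_2\to l_p$ is bounded, its Gaussian series converges in mean, and
$$\ell(U_n)\le\gamma_pN(T_n)\le Cv_n\le Cn^{1/p}\sigma_n. \tag{6}$$

Take $m\ge n$, and let $y$ be the sequence of row lengths of $Q_mJU_n$. By (5), (6) and $(H_b)$,
$$\|y\|_q\le C_1m^{1/q}(n/m)^{1/p}$$
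for a constant $C_1$. Replace the $m$ longest rows by zero. The other rows have length at most $m^{-1/q}\|y\|_q$, so the resulting matrix has squared Hilbert–Schmidt norm at most $m^{1-2/q}\|y\|_q^2$. Next, remove the first $m$ terms of its singular value decomposition. We obtain $Q_mJU_n=F+K$ with
$$\operatorname{rank}F\le2m,\qquad \|K\|\le m^{-1/q}\|y\|_q\le C_1(n/m)^{1/p}.$$
Choose $m=Ln$, where $L$ is an integer such that $C_1L^{-1/p}\le1/2$.

Let $\kappa=s^*/s\in(0,1]$ and $n'=\lceil n^\kappa\rceil\le n$. By (2),
$$\kappa(s+\beta)=s+\beta-(1/q-1/2). \tag{7}$$
Apply Lemma 2 with $J_0=P_mJ$, $J_1=Q_mJ$, $U=U_n$ and $U'=U_{n'}$. It gives a space $G_n$ of dimension at most $4Ln$ such that, for every $\theta$ in the maxiset,
$$\begin{aligned}\operatorname{dist}(\theta,G_n)&\le C_\theta\Big((n')^{-s}+n^{-1/2}\cdot (n')^{1/p}\sigma_{n'}\cdot n^{1/q-1/p}\sigma_n^{-1}\cdot n^{-s}\Big)\\&\le C_\theta\Big((n')^{-s}+(n'/n)^\beta\, n^{1/q-1/2-s}\Big)\\&\le C_\theta\, n^{-s^*}.\end{aligned}$$
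The second line uses $(H_b)$ and the third uses (7).

Finally, let $V_n$ be the sum of the spaces $G_{2^j}$ over the $j\ge0$ such that $8L2^j\le n$. This is a flag that does not depend on $\theta$, and $\operatorname{dist}(\theta,V_n)=O(n^{-s^*})$ on the maxiset.

*(ii)* For all $j$ beyond a large fixed integer, put
$$n_j=4^j,\qquad r_j=\lfloor n_j/200\rfloor,\qquad I_j=(n_j,2n_j],\qquad I_j'=(2n_j,3n_j].$$
These blocks of integers are pairwise disjoint. Since $\operatorname{dist}(\theta,V_n)$ is nonincreasing and $r_{j+1}/r_j$ is bounded, it suffices to bound the distance from below at $n=r_j$.

We first observe that, for every flag and every $\eta>0$,
$$\text{some }\theta\in B^\eta_{p,\infty}\text{ satisfies }\operatorname{dist}(\theta,V_{r_j})\ge n_j^{-\eta}\text{ for all }j. \tag{8}$$
Indeed, the restriction of $V_{r_j}$ to $I_j$ is a proper subspace of $\mathbb R^{I_j}$. Some unit vector $u_j$ of $l_p(I_j)$ is therefore at distance $1$ from it, and we take $\theta=\sum_jn_j^{-\eta}u_j$. With $\eta=s$ and $T_n=P_n$, this proves (ii) for $p\ge2$.

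Now let $p<2$ and $m_j=n_j^\kappa$. Let $S_j$ be the matrix of Lemma 3 of size $n_j$. Let $D_j$ equal $m_j^{-s}n_j^{s-1/p}S_j$ on the rows $I'_j$ and columns $I_j$, and vanish elsewhere. By (7),
$$N(D_j)\asymp m_j^{-s}n_j^{s+b+1/2}=m_j^\beta.$$
Since $N$ is subadditive, $m_j$ grows geometrically and $v_n\asymp n^\beta$, the sequence
$$T_n=P_n+Q_n\sum_{j:\,m_j\le n}D_j \tag{9}$$
is admissible. Suppose that each $z_j$ is supported by $I_j$ and that
$$\|z_j\|_p\le n_j^{-s},\qquad\|D_jz_j\|_p\le Cm_j^{-s}. \tag{10}$$
For $\theta=\sum_j(z_j+D_jz_j)$ we have $D_j\theta=D_jz_j$, and therefore
$$\theta-T_n\theta=Q_n\Big(\sum_{j:\,2n_j>n}z_j+\sum_{j:\,m_j>n}D_jz_j\Big).$$
This vector has norm $O(n^{-s})$. By Lemma 1, all such $\theta$ belong to the maxiset of a single linear procedure.

Given a flag, some column of $S_j$ is at $l_1$-distance at least $n_j/4$ from the restriction of $V_{r_j}$ to $I_j'$. Otherwise, the nearest points would be the columns of a matrix $M$ contradicting Lemma 3. By Hölder's inequality, this column is at $l_p$-distance at least $n_j^{1/p}/4$ from the same space. Let $k_j\in I_j$ be its index and take $z_j=n_j^{-s}e_{k_j}$. Then (10) holds, and restricting to $I'_j$ gives
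$$\operatorname{dist}(\theta,V_{r_j})\ge m_j^{-s}/4=n_j^{-s^*}/4.$$

*(iii)* Here $J$ is unbounded from $l_p$ to $l_2$ on the finitely supported vectors. We can thus find disjoint finite sets $\Gamma_i$ such that $J:l_p(\Gamma_i)\to l_2$ has norm $\tau_i\ge2^i$. Let $u_i$ be a unit vector attaining this norm, and define
$$f_i(\theta)=\tau_i^{-2}\langle Ju_i,J(\theta\mathbf 1_{\Gamma_i})\rangle,\qquad T\theta=\sum_if_i(\theta)u_i.$$
We have $f_i(u_i)=1$ and $|f_i(\theta)|\le\|\theta\mathbf 1_{\Gamma_i}\|_p$. Hence $T$ is a projection of norm one onto the closed span $Y$ of the $u_i$, which is isometric to $l_p$. Moreover, $N(T)^p=\sum_i\tau_i^{-p}<\infty$. The estimator $Tx$ therefore has risk at most $C\varepsilon\le C\rho_s(\varepsilon)$ on all of $Y$.

For $\theta\in Y$, we have $\operatorname{dist}(\theta,V_n)\ge\operatorname{dist}(\theta,TV_n)$. Applying (8) in $Y$ to the flag $(TV_n)$, with exponent $\eta/2$, shows that $Y\not\subset B^\eta_{p,\infty}(\mathcal V)$. □

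As an example, take $p=s=1$ and $\sigma_k=1$, so that the rate is $\sqrt\varepsilon$. The maxiset of Theorem 1 has order $1$, whereas the exact order for general linear procedures is $3/4$. The procedure (9) achieves this by reading a small spike in $I_j$ as a label for a much larger vector in $I'_j$.

The next result shows that flags cannot be replaced by bases when $p\neq2$.

**Corollary 1** *Let $\sigma_k\asymp k^b$, $b>-1/p$. Every linear maxiset for $\rho_s$ is contained in $B^s_{p,\infty}(\mathcal E)$ for some Schauder basis $\mathcal E$ if and only if $p=2$ and $b\ge0$. In that case $\mathcal E$ can be chosen orthonormal.*

**Proof of Corollary 1:** Let $p=2$, $b\ge0$, and let $\mathcal V$ be given by Theorem 2(i). Choose vectors $g_i$ with $V_n\subset\operatorname{span}(g_1,\dots,g_n)$. Orthonormalize $g_1,e_1,g_2,e_2,\dots$, discarding dependent vectors. The span of the first $2n$ vectors of the resulting basis contains $V_n$, which gives the inclusion.

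Conversely, parts (ii) and (iii) exclude $p<2$ and all non-regular pairs. Let $(p,b)$ be regular with $p>2$. We use (9) again, now with
$$m_j=n_j^{\kappa'},\qquad \kappa'=1-\frac{1/2-1/p}{s+\beta}\in(0,1),$$
and with $m_j^{-s}n_j^{s+1/p-1}S_j$ as the nonzero block of $D_j$. We still have $N(D_j)\asymp m_j^\beta$. For $w\in\{-1,1\}^{I_j}$, the vector $z_j=n_j^{-s-1/p}w$ satisfies (10), because $\|S_jw\|_p\le\|S_jw\|_2\le Cn_j$.

Fix a basis $\mathcal E$. The restriction of $(I-\Pi_{r_j})(z_j+D_jz_j)$ to $I'_j$ equals $m_j^{-s}n_j^{-1}(S_j-M)w$, where $M$ has rank at most $r_j$ and does not depend on $w$. By Lemma 3, some row of $S_j-M$ has $l_1$-norm at least $n_j/4$. Taking its signs for $w$, we get
$$\|(I-\Pi_{r_j})(z_j+D_jz_j)\|_p\ge m_j^{-s}/4.$$
Let $\theta=\sum_j\zeta_j(z_j+D_jz_j)$, with independent uniform signs $\zeta_j$. This sequence always belongs to the maxiset. Flipping $\zeta_j$ and using the triangle inequality shows that $\|(I-\Pi_{r_j})\theta\|_p\ge m_j^{-s}/4$ with probability at least $1/2$. For some choice of signs, this therefore holds for infinitely many $j$. Since $\kappa'<1$, the corresponding $\theta$ is not in $B^s_{p,\infty}(\mathcal E)$. □

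We return to diagonal procedures $\hat\theta^\lambda=(\lambda_k(\varepsilon)x_k)_k$ and replace the sufficient conditions of Theorem 1 by exact ones. The real weights, the sequence $\sigma$ and the rate $\rho$ are now arbitrary. Put
$$w_k(\varepsilon)=|1-\lambda_k(\varepsilon)|^p/\rho(\varepsilon)^p,\qquad\Delta_j=[2^j,2^{j+1}),\quad j\ge0.$$

**Theorem 3** *We have $MS(\hat\theta^\lambda,\rho)=B^s_{p,\infty}$ if and only if*

- *$(W_1)$: $\sup_\varepsilon\varepsilon\|(\lambda_k(\varepsilon)\sigma_k)_k\|_p/\rho(\varepsilon)<\infty$,*
- *$(W_2)$: $\sup_\varepsilon\sum_j2^{-jsp}\max_{k\in\Delta_j}w_k(\varepsilon)<\infty$,*
- *$(W_3)$: there is $c>0$ such that, for every large $j$, some convex combination of the sequences $w(\varepsilon)$ is at least $c2^{jsp}$ throughout $\Delta_j$.*

**Proof of Theorem 3:** By (3), the maxiset is empty unless $(W_1)$ holds. Under $(W_1)$, it consists of the $\theta\in l_p$ for which
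$$\Psi(\theta)=\sup_\varepsilon\sum_kw_k(\varepsilon)|\theta_k|^p<\infty.$$
The space $B^s_{p,\infty}$ is complete for the norm $\sup_j2^{js}\|\theta\mathbf 1_{\Delta_j}\|_p$, and $\Psi^{1/p}$ is a supremum of continuous seminorms on it. By the uniform boundedness principle, $\Psi$ is finite on this space if and only if it is bounded on the unit ball. Its supremum over that ball is the quantity in $(W_2)$. So $(W_2)$ is equivalent to $B^s_{p,\infty}\subset MS(\hat\theta^\lambda,\rho)$.

Condition $(W_3)$ gives $c2^{jsp}\|\theta\mathbf 1_{\Delta_j}\|_p^p\le\Psi(\theta)$ for large $j$, hence the reverse inclusion.

Suppose that $(W_3)$ fails. Then there are $j_1<j_2<\cdots$ such that $t_i=4^{-i}2^{j_isp}\ge1$ and the convex hull of the restrictions of the $w(\varepsilon)$ to $\Delta_{j_i}$ misses $[t_i,\infty)^{\Delta_{j_i}}$. Separating these two convex sets gives a probability vector $(\pi_k)_{k\in\Delta_{j_i}}$ with $\sum_{k\in\Delta_{j_i}}\pi_kw_k(\varepsilon)\le t_i$ for all $\varepsilon$. Set $|\theta_k|^p=2^{-i}\pi_k/t_i$ on $\Delta_{j_i}$, and $\theta_k=0$ outside these blocks. Then $\theta\in l_p$ and $\Psi(\theta)\le1$, while $2^{j_isp}\|\theta\mathbf 1_{\Delta_{j_i}}\|_p^p=2^i$. The reverse inclusion therefore fails. □

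**Remark 1** *Theorem 1 follows with $\rho(\varepsilon)=m_\varepsilon^{-s}$. Its last hypothesis is $(W_1)$. Choosing $\varepsilon$ with $m_\varepsilon=2^j$ shows that $(A_1)$ implies $(W_3)$. For monotone weights,*
$$(1-\lambda_n)^p\le p\sum_{k\le n}(\lambda_{k-1}-\lambda_k)(1-\lambda_k)^{p-1},$$
*so $(A_2)$ bounds the part of the sum in $(W_2)$ with $2^{j+1}\le m_\varepsilon$. The remaining part is bounded by a geometric series.*

We now compare $B^s_{p,\infty}$ with the maxisets of all procedures, linear or not. Any given point can be estimated perfectly by a constant, so some invariance is needed. Let $MS^\circ(\hat\theta,\rho)$ be the set of $\theta$ such that $\zeta\theta=(\zeta_k\theta_k)_k$ belongs to $MS(\hat\theta,\rho)$ for every sequence of signs $\zeta$. For diagonal procedures and for hard, soft or block thresholding, the risk is invariant under sign changes, and $MS^\circ=MS$.

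**Theorem 4** *Let $\sigma$ be nondecreasing, and consider the condition*

- *$(G)$: there is an integer $L$ such that $\sigma_{Ln}\ge n\sigma_n$ for all large $n$.*

*If $(G)$ holds, every procedure satisfies $MS^\circ(\hat\theta,\rho_s)\subset B^s_{p,\infty}$. If $(G)$ fails, some diagonal procedure has a maxiset for $\rho_s$ that strictly contains $B^s_{p,\infty}$.*

**Proof of Theorem 4:** Assume $(G)$. By iteration, we may enlarge $L$ so that $\sigma_{Ln}\ge n^{s+2}\sigma_n$ for large $n$. For such $n$ and $k>Ln$, put $n'=\lfloor k/L\rfloor\ge n$. Since $v_n\le n\sigma_n$,
$$\varepsilon_n\sigma_k\ge n^{-s-1}(n')^{s+2}\ge n'\ge k/(2L).$$

Let $\theta\in l_p\setminus B^s_{p,\infty}$, so that $n^s\|Q_{Ln}\theta\|_p\to\infty$ along a subsequence. Given $\zeta$, let $\zeta'$ be obtained by flipping all signs of index greater than $Ln$. At noise level $\varepsilon_n$, the Kullback–Leibler divergence between the laws of $x$ under $\zeta\theta$ and $\zeta'\theta$ is at most
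$$8L^2\|\theta\|_\infty^2\sum_{k>Ln}k^{-2}.$$
For large $n$, their total variation distance is thus at most $1/2$, uniformly in $\zeta$. The two parameters are at distance $2\|Q_{Ln}\theta\|_p$, so Le Cam's two-point bound gives
$$R_{\varepsilon_n}(\zeta\theta)+R_{\varepsilon_n}(\zeta'\theta)\ge\|Q_{Ln}\theta\|_p.$$
The map $\zeta\mapsto\zeta'$ preserves the uniform measure on signs. Hence $R_{\varepsilon_n}(\zeta\theta)\ge\|Q_{Ln}\theta\|_p/2$ on a set of measure at least $1/2$. Some $\zeta$ belongs to infinitely many of these sets along the subsequence. Since $\rho_s(\varepsilon_n)\le2n^{-s}$, the corresponding $\zeta\theta$ is not in the maxiset.

Assume now that $(G)$ fails. For each integer $i\geq1$, there are arbitrarily large $n$ with $\sigma_{in}<v_n$. Otherwise we would have $\sigma_{2in}\ge v_{2n}\ge n^{1/p}\sigma_n$ for all large $n$, and $\lceil p\rceil$ iterations would give $(G)$. We can therefore choose integers $\nu_i$ with
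$$\sigma_{i\nu_i}<v_{\nu_i},\qquad \nu_{i+1}\ge2\nu_i,\qquad v_{\nu_{i+1}}\ge2v_{\nu_i}.$$
Let $T_n$ be the coordinate projection on $\{1,\dots,n\}\cup\{i\nu_i:\nu_i\le n\}$. Then $N(T_n)\le3v_n$. The bias is $O(n^{-s})$ on $B^s_{p,\infty}$, and also at $\theta=\sum_i\nu_i^{-s}e_{i\nu_i}$. This $\theta$ is not in $B^s_{p,\infty}$, since $(i\nu_i)^s\theta_{i\nu_i}=i^s$. The procedure built from $(T_n)$ in Lemma 1 is diagonal, which completes the proof. □

For $\sigma_k=\exp(c(\log k)^a)$ with $a,c>0$, condition $(G)$ holds exactly when $a\ge2$. It also holds for $\sigma_k=\exp(ck^a)$, and in that case the rates $\rho_s$ cover all negative powers of $\log(1/\varepsilon)$. At these rates, no choice of thresholds gives a larger maxiset than projection weights. This is a maxiset counterpart of the minimax optimality of linear wavelet estimators in supersmooth deconvolution (Pensky and Vidakovic (1999)).

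We end with the estimation of $f\in L_p=L_p([0,1]^d)$, $2\le p<\infty$, under the $L_p$-risk. Let $\sigma_k=1$, and let $\theta=Jf$ be the sequence of coefficients of $f$ in an orthonormal basis of $L_2$. A linear estimator is now $\hat f=\sum_kx_kUe_k$, where $U:l_2\to L_p$ is any bounded operator whose Gaussian series converges in mean. This includes kernel, spline and series estimators. No unconditionality or superconcentration property is assumed.

**Theorem 5** *For every linear procedure, there is a flag $(V_n)$ in $L_p$ such that each $f$ in its maxiset for the rate $\varepsilon^{2s/(2s+d)}$ satisfies $\operatorname{dist}(f,V_n)=O(n^{-s/d})$. The exponent $s/d$ cannot be increased.*

**Proof of Theorem 5:** Assume that the maxiset is nonempty. Let $U_n$ be the operator used at $\varepsilon=n^{-s/d-1/2}$, where the rate equals $n^{-s/d}$, and put $Z_n=\sum_k\xi_kU_ne_k$. The symmetry argument used for (3) shows that, for $f$ in the maxiset,
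$$\|f-U_nJf\|_{L_p}=O(n^{-s/d}),\qquad\big(\mathbb E\|Z_n\|_{L_p}^p\big)^{1/p}\le C\sqrt n.$$
Since $J:L_p\to l_2$ has norm at most $1$, the squared Hilbert–Schmidt norm of $JU_n$ is $\mathbb E\|JZ_n\|_2^2\le C^2n$. Hence $JU_n=F+K$ with $\operatorname{rank}F\le\lceil4C^2n\rceil$ and $\|K\|\le1/2$. Lemma 2, with $J_0=0$ and $U=U'=U_n$, gives spaces $G_n$ of dimension $O(n)$ such that $\operatorname{dist}(f,G_n)=O(n^{-s/d})$. They are assembled into a flag as in the proof of Theorem 2(i).

For optimality, consider $f=\sum_j2^{-js}u_j$, where $u_j$ belongs to the $j$th level of the Haar system and has unit $L_p$-norm. The projection estimator on dyadic cubes of side $2^{-j}$ has risk at most $C(2^{-js}+\varepsilon2^{jd/2})$. With $2^j\asymp\varepsilon^{-2/(2s+d)}$, it attains the rate at every such $f$. The projection on the $j$th level has norm at most $2$ and rank of order $2^{jd}$. Given a flag, we can therefore choose the $u_j$ as in the proof of (8), and obtain $\operatorname{dist}(f,V_n)\ge2^{-js}/2$ for every $n$ smaller than this rank. □
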